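# Strategy-Proof Base Station Association and Resource Allocation in Multi-Antenna Downlinks with Verifiable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint choice of user association, precoding and power allocation in a downlink whose base stations use disjoint bands and capacity-achieving codes. The numbers of antennas are arbitrary, and the network may time-share among associations. Each user has a private concave utility and can understate, but not overstate, its channels. Per-cell throughput is then no longer submodular, so the analysis known for OFDMA fails. We construct a tractable convex region that approximates the network capacity region on every instance. It yields a dominant-strategy mechanism that obtains at least $0.42$ of the optimal total utility. The mechanism also obtains $1-1/e-\epsilon$ of the optimum available with one quarter of the power, and exceeding $1-1/e$ is NP-hard for any fixed power ratio. For single-antenna networks with a public bound on the gains, a variant obtains $1-1/e-\epsilon$ at equal power, which is optimal. The mechanisms can be computed to additive accuracy $\delta$, in both incentives and utility, in expected time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.

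**Index Terms:** Base Station Association, MIMO Broadcast Channel, Mechanism Design, Approximation Bounds, Computational Complexity.

## I. Introduction

Suppose that several base stations (BSs) cover one area on disjoint bands, and that a user can listen to one BS at a time. The operator must decide which users each BS serves and how it spends its power, subcarriers and antennas. These decisions depend on information that the users hold and may misreport.

Hong and Garcia [1] posed this problem for single-antenna OFDMA and asked for a mechanism that is tractable, strategy-proof and approximately efficient. They proved that the optimal throughput of a cell is submodular in its set of users. They deduced that, under per-cell Vickrey–Clarke–Groves (VCG) taxes, every equilibrium of the association game achieves half of the optimum. They left multiple antennas and general utilities open.

Three obstacles stand in the way of a general solution.

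1) The incentive argument of [1] applies to a fixed association, whereas reports also influence which association is reached. Its dynamics have no polynomial time bound.

2) With two transmit antennas, the throughput of a cell is already not submodular (Example 1).

3) VCG taxes generally lose their incentive properties when combined with an approximation algorithm.

### A. Literature Review

For single-antenna throughput, submodularity gives a 2-competitive online algorithm [2] and, through [3], a $(1-1/e)$-approximation. Neither addresses incentives. For multi-antenna networks, the methods of [4], [5] seek locally optimal solutions. In the massive MIMO model of [6] the users' rates decouple, and time-shared association becomes a convex problem. Forged channel feedback and defenses against it are studied in [7]. We know of no earlier tractable strategy-proof mechanism with a constant guarantee for association in general MIMO downlinks.

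We borrow several ideas. Running VCG on a scaled relaxation is due to Lavi and Swamy [8]. Poisson rounding is used for mechanism design in [9], where the rounded objective itself must be concave. Our rounding analysis adapts the Poisson process argument of [10]. Our relaxation has the form of the large-system formulas for randomly spread CDMA [11], [12], and it resembles the Brascamp–Lieb functional [13]. We use it on arbitrary finite channels and take no limit. The relaxations for determinant maximization in [14], [15] lose an additive term of the order of the dimension in the log-determinant, which gives no guarantee at low SNR.

### B. Contributions

The results hold in the model of Section II, with disjoint bands, capacity-achieving codes, time-sharing, and channels that cannot be overstated.

- We give a concave and submodular surrogate for the MIMO sum rate, together with a rounding inequality that has no dependence on dimension. The power budgets hold in every slot.
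- We obtain a tractable network-wide strategy-proof mechanism for arbitrary antennas and private concave utilities. Its ratio is $0.42$ at equal power. Against an optimum with 6 dB less power, its ratio is the best possible $1-1/e-\epsilon$.
- For single-antenna networks with a public gain bound, we encode the power budget by virtual antennas and remove the 6 dB. Here strategy-proof mechanisms reach the same threshold, $1-1/e$, as algorithms that ignore incentives.

Section II gives the model and the hardness result. Section III constructs the mechanisms, and Section IV treats their computation. Section V discusses their scope.

*Notations:* We put $\alpha=1-1/e$ and $y(S)=\sum_{j\in S}y_j$. Logarithms are natural, $X^*$ is the conjugate transpose, and $\preceq$ is the semidefinite order. A *rank function* $f$ is a monotone submodular function with $f(\emptyset)=0$. Its polymatroid is $P(f)=\{y\ge0: y(S)\le f(S)\ \forall S\}$. By the greedy theorem [16],

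$$\max_{y\in P(f)}\gamma\cdot y=\int_0^\infty f(\{j:\gamma_j>t\})\,dt\qquad(\gamma\ge0).\tag{1}$$

In particular, the polymatroid of an average of rank functions is the average of their polymatroids.

## II. System Model and Problem Formulation

There are $N$ users and $W$ BSs. BS $w$ has $d_w$ transmit dimensions (antennas times subcarriers). When it sends $s$, a user $i$ tuned to it receives $H_{iw}s+z$, where $z\sim\mathcal{CN}(0,I)$. We scale the channels so that every power budget equals 1. A network is *single-antenna* if all true and reported channel matrices are diagonal. In that case $g_{ik}$ denotes the power gain of user $i$ on subcarrier $k$.

### A. The Feasible Rates

A *slot* with budget $p$ consists of disjoint user sets $\mathcal N_w$, matrices $Q_i\succeq0$ with $\sum_{i\in\mathcal N_w}\operatorname{tr}Q_i\le p$, and rates $r\ge0$ satisfying

$$r(S)\le\log\det\Big(I+\sum_{i\in S}H_{iw}^*Q_iH_{iw}\Big)\qquad\forall w,\ S\subseteq\mathcal N_w.\tag{2}$$

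Unassigned users have rate zero. For fixed user sets, these rate vectors form exactly the capacity regions of the cells, and dirty paper coding achieves them [17], [18].

A *schedule* is a finite convex combination of slots. Let $\mathcal C(p)$ be the set of mean rate vectors of schedules. It is compact, convex and down-closed.

User $i$ has a continuous, concave, nondecreasing utility $U_i$ of its mean rate, with $U_i(0)=0$. Define

$$\mathrm{OPT}(p)=\max_{r\in\mathcal C(p)}\sum_iU_i(r_i).\tag{SYS}$$

Our mechanisms always use budget 1. For a single-antenna network with $U_i(r)=r$, serving the best user on each subcarrier with water-filling is optimal [19]. Then $\mathrm{OPT}(1)$ is the optimum studied in [1], with equal BS weights and bandwidths.

### B. The Users' Reports

User $i$ reports any utility $\widehat U_i$ of the above kind, and channels $\widehat H_{iw}$. We assume throughout that

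$$\widehat H_{iw}^*\widehat H_{iw}\preceq H_{iw}^*H_{iw}.\tag{3}$$

This idealizes a check with long secret pilots, in the spirit of [7]. If the BS sends $s\sim\mathcal{CN}(0,I/d_w)$, every estimate of $s$ by the user has error covariance at least $(d_wI+H_{iw}^*H_{iw})^{-1}$, and the conditional mean attains this bound. Hence the user can achieve the accuracy implied by its report exactly when (3) holds.

Condition (3) is equivalent to $\widehat H_{iw}=CH_{iw}$ for some $C$ with $\|C\|\le1$. The user can therefore emulate its reported channel, and it receives the rate that the BS assigns.

A user's payoff is $U_i(r_i)-T_i$, where $T_i$ is its tax. A mechanism is *strategy-proof* if the true report maximizes this payoff whatever the others report.

### C. Complexity Status

The following bound holds even without incentive constraints. Its proof is in the Appendix.

**Theorem 1.** *Fix $p\in(0,1]$ and $\epsilon>0$. It is NP-hard to find a schedule with budget 1 and total utility at least $(\alpha+\epsilon)\mathrm{OPT}(p)$, even for single-antenna networks with $U_i(r)=r$.*

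## III. Mechanism Design for Joint Association and Precoding

We first show why the argument of [1] does not extend.

**Example 1.** One BS has two antennas. Four users have channels $(1,0)$, $(0,1)$ and $\sqrt{(1+\theta)/2}\,(1,\pm1)$. Users 1 and 2 have sum capacity $\log(9/4)$. Now add user 3, with power $t$ in (2). By symmetry and concavity, users 1 and 2 share the rest equally, so the determinant is

$$\tfrac14(3-t)(3+t+2\theta t)\le\tfrac14(9-t^2+6\theta t)\le\tfrac94(1+\theta^2).$$

Thus user 3 adds at most $\theta^2$, and so does user 4. Together they add at least $2\log(1+\theta/3)$, which is far more than $2\theta^2$ for small $\theta>0$. ∎

### A. A Concave Surrogate for the Sum Rate

For $d\times d$ matrices $M\succ0$ and $B\succeq0$, let

$$\ell(M,B)=\log\det(M+B)-\log\det M,\qquad \psi(M)=\log\det M+\operatorname{tr}M^{-1}-d.$$

The function $\ell$ is concave and nondecreasing in $B$. It equals $\log\det(I+B^{1/2}M^{-1}B^{1/2})$, so it is nonincreasing in $M$. For $x\in\mathbb R_+^N$ and a tuple $A=(A_1,\dots,A_N)$ of positive semidefinite matrices, define

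$$\Phi(x,A)=\min_{M\succ0}\Big\{\psi(M)+\sum_ix_i\,\ell(M,A_i)\Big\}.\tag{4}$$

One can read $x_i$ as the fraction of time that user $i$ spends in the cell, and $M$ as an interference level common to all users. The following properties are proved in the Appendix.

**Lemma 1.** *Fix $x\ge0$.*

*(a) Let each element $j$ of a finite set belong to one user and carry a matrix $B_j\succeq0$. Let $A_i^S$ be the sum of the matrices of user $i$'s elements in $S$. Then $S\mapsto\Phi(x,A^S)$ is a rank function.*

*(b) The function $u\mapsto\Phi(x,e^uA)$ is convex and nondecreasing.*

*(c) If $x\in\{0,1\}^N$ and $B=\sum_ix_iA_i$, then*

$$\Phi(x,\tfrac34A)\ge\max\big\{\tfrac23\log\det(I+B),\ \log\det(I+B/4)\big\}.$$

The next lemma is the main step. Each user requests a Poisson number of copies of its signal, and the BS rescales the total to its power budget.

**Lemma 2.** *Let $q_i\in[0,1]$ satisfy $\sum_ix_iq_i\le1$, and let $A_i=0$ whenever $q_i=0$. Let $n_i$ be independent Poisson variables with means $x_i$, and put $Z=\sum_in_iq_i$. Then, with $0/0=0$,*

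$$\mathbb E\log\det\Big(I+\frac1Z\sum_in_iA_i\Big)\ \ge\ \alpha\,\Phi(x,\tfrac34A).$$

*Proof:* Realize $n_i$ as the number of arrivals of a Poisson process of rate $x_i$ on $[0,1]$. Let $B_t$ be the sum of the matrices $A_i$ over the arrivals up to time $t$. Define

$$M_t=I+e^{1-t}B_t/Z,\qquad F(t)=\mathbb E\log\det M_t .$$

Here $Z$ counts all arrivals in $[0,1]$. The matrices $M_t$ are uniformly bounded, $F(0)=0$, and $F(1)$ is the quantity to be bounded.

Between arrivals, $\log\det M_t$ has derivative $\operatorname{tr}M_t^{-1}-d$. At an arrival of user $i$ it jumps by $\ell(M_{t-},e^{1-t}A_i/Z)$. By the Mecke formula, the expected sum of the jumps is obtained by inserting an extra arrival at $(i,t)$ and integrating against $x_i\,dt$. The insertion raises $Z$ by $q_i$. Hence $F$ is absolutely continuous, and almost everywhere

$$F'(t)=\mathbb E[\operatorname{tr}M_t^{-1}-d]+\sum_ix_i\,\mathbb E\,\ell\Big(I+\frac{e^{1-t}B_t}{Z+q_i},\ \frac{e^{1-t}A_i}{Z+q_i}\Big).$$

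The first argument of $\ell$ is at most $M_t$, and the second is at least $e^{1-t}A_i/(Z+1)$. Taking $M=M_t$ in (4) shows that the sum is at least

$$\mathbb E\Big[\Phi\Big(x,\frac{e^{1-t}A}{Z+1}\Big)-\psi(M_t)\Big].$$

The terms $\operatorname{tr}M_t^{-1}-d$ cancel. With $\phi(u)=\Phi(x,e^uA)$, we obtain

$$F'(t)+F(t)\ge\mathbb E\,\phi\big(1-t-\log(Z+1)\big)\ge\phi(1-t-\log2).$$

The last step uses Lemma 1(b), Jensen's inequality and $\mathbb E\log(Z+1)\le\log2$. Integrating and applying Jensen's inequality again gives

$$F(1)\ge\int_0^1e^{-u}\phi(u-\log2)\,du\ge\alpha\,\phi\Big(\frac{e-2}{e-1}-\log2\Big).$$

Finally, $(e-2)/(e-1)>0.41>\log(3/2)$. ∎

### B. Approximating the Network Capacity Region

Consider variables $x_{iw}\ge0$, $Y_{iw}\succeq0$ and $y_{iw}\ge0$. We write $x_w$ and $y_w$ for the vectors belonging to BS $w$. Impose

$$\sum_wx_{iw}\le1,\qquad \operatorname{tr}Y_{iw}\le x_{iw},\qquad\sum_i\operatorname{tr}Y_{iw}\le1.\tag{5}$$

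Put $Q_{iw}=Y_{iw}/x_{iw}$, with $0/0=0$. For a set $S$ of users, let the tuple $A_w^S$ have entry $H_{iw}^*Q_{iw}H_{iw}$ for $i\in S$ and zero otherwise. Impose also

$$y_w(S)\le\alpha\,\Phi(x_w,\tfrac34A_w^S)\qquad\forall w,\ S.\tag{6}$$

Let $\mathcal R(H)$ be the set of all $r$ with $0\le r_i\le\sum_wy_{iw}$ for some solution of (5) and (6).

Call a family of compact, convex, down-closed regions $\mathcal R(H)$ *regular* if it has two properties:

- **(R1)** Condition (3), for all $i$ and $w$, implies $\mathcal R(\widehat H)\subseteq\mathcal R(H)$.
- **(R2)** If $r\in\mathcal R(H)$, then $[0,r_{-i}]\in\mathcal R([0,H_{-i}])$, where the brackets replace user $i$'s entry by zero.

**Theorem 2.** *The family $\mathcal R$ is regular, and for all channels*

$$\tfrac23\alpha\,\mathcal C(1)\ \cup\ \alpha\,\mathcal C(\tfrac14)\ \subseteq\ \mathcal R\ \subseteq\ \mathcal C(1).$$

*Proof:* For fixed $M$, each term $x_{iw}\ell(M,\frac34H_{iw}^*Y_{iw}H_{iw}/x_{iw})$ is the perspective of a concave function. It is continuous on the set (5), because $Q_{iw}$ is bounded there. The right side of (6) is therefore a minimum of continuous concave functions of $(x,Y)$. So (5) and (6) define a compact convex set.

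For (R1), write $\widehat H_{iw}=CH_{iw}$ and replace $Y_{iw}$ by $C^*Y_{iw}C$. This preserves $A_w^S$ and does not increase any trace. For (R2), set $y_{iw}=0$ for all $w$. The new constraint for $S$ is the old constraint for $S\setminus\{i\}$.

For the first inclusion, convexity lets us consider a single slot with budget $p\in\{1,\frac14\}$. Set $x_{iw}=1$ and $Y_{iw}=Q_i/p$ for $i\in\mathcal N_w$, and set both to zero otherwise. By (2) and Lemma 1(c), constraint (6) admits the rates $\frac23\alpha r$ when $p=1$, and $\alpha r$ when $p=\frac14$.

For the second inclusion, take a solution of (5) and (6). Independently of the others, let user $i$ join BS $w$ with probability $1-e^{-x_{iw}}$, and stay idle with the remaining probability. This is possible because $1-e^{-x}\le x$. At the chosen BS, draw $n_{iw}$ from the Poisson law with mean $x_{iw}$ conditioned to be positive. At the other BSs set $n_{iw}=0$. For each fixed $w$, the variables $n_{iw}$ are independent and Poisson.

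Let $Z_w=\sum_in_{iw}\operatorname{tr}Q_{iw}$, and let BS $w$ use the matrices $n_{iw}Q_{iw}/Z_w$. They meet its budget. Let $f_w(S)$ be the resulting right side of (2), to which absent users contribute nothing. This is a rank function, because $\ell$ is nonnegative and nonincreasing in its first argument. Lemma 2, applied to $A_w^S$ with $q_i=\operatorname{tr}Q_{iw}$, gives

$$\mathbb E f_w(S)\ge y_w(S)\qquad\forall w,\ S.\tag{7}$$

By (1) and (7), every $\gamma\ge0$ satisfies

$$\sum_w\gamma\cdot y_w\le\mathbb E\sum_w\max_{y'\in P(f_w)}\gamma\cdot y'\le\max_{r\in\mathcal C(1)}\gamma\cdot r.$$

Since $\mathcal C(1)$ is compact, convex and down-closed, it contains $\sum_wy_w$. ∎

### C. Single-Antenna Networks

In a single-antenna cell, the power on each subcarrier can be cut into thin layers, as in [19]. The budget then limits the number of layers in use. This is a matroid constraint, which we can represent by virtual antennas at very high SNR. At such SNR, the factor $\frac14$ in Lemma 1(c) is negligible. The Appendix uses this to prove the following result.

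**Theorem 3.** *Consider single-antenna networks whose gains are at most a public bound $\bar g$, and let $1/\epsilon\ge4$ be an integer. There is a regular family $\mathcal R'$, defined by (10) below, with*

$$(1-3\epsilon)\,\alpha\,\mathcal C(1)\subseteq\mathcal R'\subseteq\mathcal C(1).$$

### D. The Mechanism

Fix $\epsilon$ as in Theorem 3. Let $\mathcal D=(1-\epsilon)\mathcal R$, or $\mathcal D=(1-\epsilon)\mathcal R'$ in the single-antenna variant. The factor $1-\epsilon$ leaves room for computing a short schedule. The mechanism has three steps.

- **S1) Rates.** Choose $r\in\mathcal D(\widehat H)$ maximizing $\sum_i\widehat U_i(r_i)$.
- **S2) Taxes.** Charge user $i$
$$T_i=\max_{r'\in\mathcal D([0,\widehat H_{-i}])}\sum_{j\ne i}\widehat U_j(r'_j)-\sum_{j\ne i}\widehat U_j(r_j).$$
- **S3) Transmission.** Run a schedule for the reported channels whose mean rates are exactly $r$.

**Theorem 4.** *Under assumption (3), the mechanism is strategy-proof, its taxes are nonnegative, and truthful users have nonnegative payoffs. With truthful reports, its total utility is at least*

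$$(1-\epsilon)\,\alpha\,\max\big\{\tfrac23\mathrm{OPT}(1),\ \mathrm{OPT}(\tfrac14)\big\}.$$

*For $\epsilon\le10^{-3}$ this is at least $0.42\,\mathrm{OPT}(1)$. In the setting of Theorem 3, the single-antenna variant has the same incentive properties and obtains at least $(1-4\epsilon)\,\alpha\,\mathrm{OPT}(1)$.*

*Proof:* Step S3 is feasible by Theorems 2 and 3. Fix the reports of the users other than $i$. The first term of $T_i$ does not depend on user $i$'s report. Apart from this term, its payoff is

$$U_i(r_i)+\sum_{j\ne i}\widehat U_j(r_j).\tag{8}$$

By (R1), every report allowed by (3) leads to a point of $\mathcal D([H_i,\widehat H_{-i}])$. The true report makes S1 maximize (8) over this whole set. This proves strategy-proofness.

The same set contains $\mathcal D([0,\widehat H_{-i}])$, so the truthful payoff is nonnegative. Property (R2) gives $T_i\ge0$. The utility bounds follow from the inclusions in Theorems 2 and 3, because $U_i(\beta r_i)\ge\beta U_i(r_i)$ for $\beta\in[0,1]$. ∎

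## IV. A Polynomial-Time Implementation

Rates are generally irrational, so the mechanism must be computed to a finite accuracy. Two further difficulties arise: problem (4) is not convex in $M$, and (6) has exponentially many constraints. The Appendix obtains the minimizer of (4) from a different program, which is convex, and checks (6) by submodular minimization.

**Theorem 5.** *Let the channel entries be rational and the utilities piecewise linear with rational data. For every $\delta>0$, both mechanisms have implementations with the following properties.*

*(a) No report satisfying (3) raises a user's payoff by more than $\delta$. The other bounds of Theorem 4 hold up to an additive $\delta$.*

*(b) The rates and taxes are computed deterministically, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$. For the single-antenna variant, the input includes $\bar g$ in binary.*

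*(c) A schedule with polynomially many slots that delivers these rates is computed in expected polynomial time.*

## V. Discussions and Extensions

*Static association.* Suppose that utilities are linear, with private slopes. Then (SYS) has an optimum consisting of one slot. The mechanism can also use one slot, drawn at random from its schedule, and its guarantees then hold in expectation. Thus no handoffs are needed for weighted throughput.

*Other objectives.* Theorems 2 and 3 are inclusions of regions, so they apply to all users at once. For example, the proportionally fair point of $\mathcal R$ has a geometric mean rate at least $0.42$ times the best possible. The same factor holds for the max-min rate. Public BS weights or bandwidths, as in [1], multiply the rates of each cell by a constant and do not affect the proofs.

*Limitations.* The model differs from [1] in several ways. That paper has public utilities, allows channels to be overstated, and gives a distributed procedure. We allow private utilities, assume (3), and compute centrally. Even with single antennas, our schedules may superimpose several users on one subcarrier. We do not treat inter-cell interference.

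## VI. Conclusion

Submodularity of the per-cell throughput fails for multi-antenna networks, but strategy-proof association does not require it. The surrogate (4) gives a tractable convex approximation of the network capacity region, on which VCG can be run when channels are verifiable. The resulting ratio is optimal for single-antenna networks, and optimal against a benchmark with 6 dB less power in general. For multi-antenna networks at equal power, the best ratio lies between $\frac23(1-1/e)$ and $1-1/e$, and we have not determined it.

## VII. Appendix

### A. Proof of Theorem 1

In welfare maximization with coverage valuations, each bidder $w$ has a ground set, and each item $i$ covers a given subset of it. The items are to be divided among the bidders so as to maximize the total number of covered points. Approximating this optimum within any constant above $\alpha$ is NP-hard [20].

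Pad the ground sets to a common size $K$. Regard bidders as BSs, items as users and points as subcarriers. Let $g_{ik}=g$ if $i$ covers $k$, and $g_{ik}=0$ otherwise. A cell whose users cover $c\ge1$ subcarriers has sum capacity $c\log(1+p'g/c)$ at budget $p'$. This is at least $c\log(pg/K)$ for $p'=p$, and at most $c\log(1+g)$ for $p'=1$.

We may assume $\alpha+\epsilon\le1$. Choose $g$, with polynomially many bits, so that $\log(pg/K)\ge(1-\epsilon/2)\log(1+g)$. The best slot of a schedule as in the theorem then covers at least a fraction $(\alpha+\epsilon)(1-\epsilon/2)\ge\alpha+\epsilon/2$ of the optimal number of points. ∎

### B. Proof of Lemma 1

**The minimizer.** We have $\ell\ge0$, and $\psi(M)\to\infty$ when an eigenvalue of $M$ tends to $0$ or $\infty$. So the minimum in (4) is attained at a stationary point. Multiplying the gradient by $M$ on both sides gives

$$M=\Gamma(M),\qquad \Gamma(M)=I+\sum_ix_i\,(M:A_i),\tag{9}$$

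where $M:B=M-M(M+B)^{-1}M$ is the parallel sum [21]. It satisfies

$$v^*(M:B)v=\min_{a+b=v}\,(a^*Ma+b^*Bb).$$

Hence the parallel sum is jointly monotone, concave and homogeneous, and $0\preceq M:B\preceq B$. In particular, every solution of (9) satisfies $I\preceq M\preceq I+\sum_ix_iA_i$.

We use a matrix form of Yates' comparison argument [22]:

$$X\succ0,\quad X\preceq\Gamma(X),\quad M=\Gamma(M)\quad\Longrightarrow\quad X\preceq M.\tag{$*$}$$

To prove it, let $t$ be the least number with $X\preceq tM$. If $t>1$, then

$$X\preceq\Gamma(tM)\preceq I+t\sum_ix_i(M:A_i)=tM-(t-1)I,$$

which contradicts the minimality of $t$.

By $(*)$, equation (9) has a unique solution $M(A)$. Since $\Gamma$ increases with each $A_i$, so does $M(A)$, again by $(*)$. Uniqueness and the bounds on $M$ allow us to differentiate (4) by the envelope theorem.

**Part (a).** Let $A(t)$ be obtained from $A$ by adding $tB$ to its $i$th entry, where $B\succeq0$. Then

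$$\Phi(x,A(1))-\Phi(x,A)=x_i\int_0^1\operatorname{tr}\big[(M(A(t))+A_i+tB)^{-1}B\big]\,dt.$$

This increment is nonnegative, and it does not increase when any entry of $A$ increases. Also $\Phi(x,0)=0$.

**Part (b).** Substitute $M=e^uX$ in (4). Since $\ell(e^uX,e^uA_i)=\ell(X,A_i)$, only $\psi(e^uX)$ depends on $u$. Therefore

$$\frac{d}{du}\Phi(x,e^uA)=d-\operatorname{tr}M(e^uA)^{-1}.$$

This is nonnegative and nondecreasing in $u$.

**Part (c).** We have $\ell(M,B_1+B_2)=\ell(M,B_1)+\ell(M+B_1,B_2)\le\ell(M,B_1)+\ell(M,B_2)$. So $\Phi(x,\frac34A)$ is at least the value of (4) for a single user with weight 1 and matrix $\frac34B$.

For that user, (9) has a solution that is diagonal in an eigenbasis of $B$. An eigenvalue $b$ gives the entry $m\ge1$ with $m^2-m=3b/4$. Its contribution to (4) is

$$\varphi(b)=2\log m+1/m-1.$$

We have $\varphi(0)=0$ and $\varphi'(b)=3/(4m^2)$. The identity $9(1+b)-8m^2=(2m-3)^2$ gives $\varphi'(b)\ge\frac{2}{3(1+b)}$. Hence $\varphi(b)\ge\frac23\log(1+b)$.

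For the other bound, put $s=1-1/m\in[0,1)$. Using $e^{-s}\ge1-s+s^2/2-s^3/6$, we get

$$\frac{e^{\varphi(b)}-(1+b/4)}{m^2}=e^{-s}-(1-s)^2-\frac s3\ge\frac{s(1-s)(4+s)}6\ge0.$$

Summing each bound over the eigenvalues proves (c). ∎

### C. Proof of Theorem 3

We use the following description of the parallel Gaussian broadcast channel [19], [23]. For each point $r$ of its capacity region there are intervals $I_{ik}\subseteq[0,1]$, disjoint for each subcarrier $k$ and of total length at most 1, such that

$$r_i\le\sum_k\int_{I_{ik}}\frac{g_{ik}\,dz}{1+g_{ik}z}.$$

Conversely, dirty paper coding achieves these integrals for layers stacked from zero in any order.

**Step 1: layers.** Fix a BS with $K$ subcarriers. Put $z_0=\epsilon/K$, $\Delta=\epsilon z_0$ and $D=(1-\epsilon)/\Delta$, which is an integer. Let $J\ge0$ be the least integer with $\bar gz_0(1+\epsilon)^{-J}\le\epsilon$.

On each subcarrier, cut $[0,z_0]$ into *low* layers at the points $z_0(1+\epsilon)^{-j}$ for $1\le j\le J$. Cut $[z_0,1]$ into *high* layers of length $\Delta$. For $g\le\bar g$, the density $g/(1+gz)$ varies by a factor of at most $1+\epsilon$ on each layer. Let $\rho_{ic}$ be the integral of user $i$'s density over layer $c$.

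Call a set of pairs $(i,c)$ *independent* if its layers are distinct and at most $D$ of them are high. This defines a matroid, whose rank we denote by $\operatorname{rk}$.

The layers of an independent set have total length at most $Kz_0+D\Delta=1$. Sliding them down to close the gaps only increases their rates. So the BS can deliver $\rho_{ic}$ for all pairs in the set simultaneously.

**Step 2: virtual antennas.** Represent the matroid by integer vectors $v_c$. Each low layer gets a unit vector in a coordinate of its own. The $t$th high layer gets $(1,t,\dots,t^{D-1})$ in $D$ further coordinates. Put

$$L=N\sum_c\|v_c\|^2,\qquad\tau=(8NL)^{1/\epsilon},\qquad\Lambda=\log(2NL\tau).$$

Then $\log(\tau/4)=\Lambda-\epsilon\log\tau\ge(1-\epsilon)\Lambda$. For a set $S$ of pairs, let $A_i^S=\tau\sum_{c:(i,c)\in S}v_cv_c^*$.

Take $x\ge0$ with $\sum_wx_{iw}\le1$. At each BS, take $y_w\ge0$, indexed by its pairs, such that

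$$y_w(S)\le\frac\alpha\Lambda\,\Phi(x_w,\tfrac34A^S)\qquad\forall S.\tag{10}$$

Let $\mathcal R'$ consist of all $r$ with $0\le r_i\le\sum_cy_{ic}\rho_{ic}$ for such $(x,y)$, where $c$ ranges over the layers of all BSs. The constraints are convex and do not involve the gains. The coefficients $\rho_{ic}$ increase with the gains. Hence $\mathcal R'$ is regular.

**Step 3: feasibility.** Draw an association as in Theorem 2. Let $f_w(S)$ be the rank of those pairs in $S$ whose users join BS $w$. Apply Lemma 2 with all $q_i=1/N$, so that $n_i/Z\le N$. The matrix $\sum_in_iA_i^S/Z$ has rank $f_w(S)$ and norm at most $NL\tau$. Therefore

$$\Lambda\,\mathbb Ef_w(S)\ge\alpha\,\Phi(x_w,\tfrac34A^S),$$

and (7) holds. Every point of $P(f_w)$ is an average of independent sets, so Step 1 delivers it. The last step of the proof of Theorem 2, with weights $\gamma_i\rho_{ic}$, now gives $\mathcal R'\subseteq\mathcal C(1)$.

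**Step 4: approximation.** Take a slot with rates $r$ and intervals $I_{ik}$, and let $x$ be the indicator of its association. For a layer $c$ on subcarrier $k$, set

$$y_{ic}=(1-\epsilon)\,|I_{ik}\cap c|/|c|,$$

with $y_{ic}=0$ for users outside the cell. These numbers sum to at most 1 on each layer, and to at most $D$ over all high layers of a BS. Thus $y_w(S)\le\operatorname{rk}(S')$, where $S'$ consists of the pairs in $S$ whose users are in the cell.

The integer matrix $V=\sum_{(i,c)\in S'}v_cv_c^*$ has rank $\operatorname{rk}(S')$. The product of its nonzero eigenvalues is a sum of principal minors, so it is a positive integer. By Lemma 1(c),

$$\Phi(x_w,\tfrac34A^S)\ge\log\det(I+\tau V/4)\ge\operatorname{rk}(S')\log(\tau/4)\ge(1-\epsilon)\Lambda\,y_w(S).$$

So $(1-\epsilon)\alpha y$ satisfies (10). By the bound on the variation of the densities, it gives user $i$ a rate of at least $\alpha\frac{(1-\epsilon)^2}{1+\epsilon}r_i\ge(1-3\epsilon)\alpha r_i$. Convexity extends this from slots to schedules. ∎

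### D. Proof of Theorem 5

We use the following result [24, Section 4.3]. Suppose that a convex body has known inner and outer balls and an approximate membership test. Then a convex function with an approximate evaluation oracle can be minimized over it to accuracy $\delta$. The time is polynomial in the dimension, the encoding length of the balls and $\log(1/\delta)$.

Both (6) and (10) have the form $y_w\in P(G_w)$. By Lemma 1(a), $G_w$ is a rank function on a set $\mathcal E_w$ of polynomial size. All matrices involved have polynomial encoding length.

**Step 1: evaluating $\Phi$.** The set $\{X\succeq I/2:X\preceq\Gamma(X)\}$ is convex, because $\Gamma$ is concave. It contains every $X$ with $I/2\preceq X\preceq I$, and membership can be tested in rational arithmetic. By $(*)$, its greatest element is $M(A)$.

Maximizing the trace over this set therefore approximates $M(A)$, since a feasible $X$ with trace deficit $\delta$ satisfies $0\preceq M(A)-X\preceq\delta I$. On $M\succeq I/4$, the objective in (4) has a Lipschitz constant of polynomial bit length. So $\Phi$ can be evaluated to any accuracy in polynomial time.

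**Step 2: rates and taxes.** Relax $y\ge0$ to $y\ge-1$, and extend each utility linearly to negative arguments. The feasible set now contains an explicit ball, centered at $y=-\frac12$ and an interior point of the constraints on the other variables. Since $G_w$ is monotone, replacing $y$ by its positive part preserves feasibility. So the optimum is unchanged.

To test membership, approximately minimize the submodular function $G_w(S)-y_w(S)$ through its convex Lovász extension. A violation of at most $\delta$ is repaired by lowering each positive coordinate of $y_w$ by at most $\delta$. Hence the programs in S1 and S2 can be solved to accuracy $\delta$. A small move toward the center of the ball makes the solutions exactly feasible.

We compute the first term of $T_i$ from the other users' reports alone. Every report of user $i$ still leads to a point of $\mathcal D([H_i,\widehat H_{-i}])$, and the true report maximizes (8) within $\delta$. The proof of Theorem 4 now gives (a), and (b) follows from the above.

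**Step 3: the schedule.** Let $n=\sum_w|\mathcal E_w|$ and $\eta=\epsilon/n$. For an element $j$, let $\kappa_j$ be the amount of $y_j$ delivered by a slot that serves only $j$. This is the single-user capacity for (6), and it equals 1 for (10). Elements with $\kappa_j=0$ can be discarded.

Draw $\nu$ independent samples $f_w^1,\dots,f_w^\nu$ of the rank functions in (7). By subadditivity, $0\le f_w^t(S)\le\kappa(S)$. Hoeffding's inequality and a union bound show that, for some $\nu=O(n/\eta^2)$, with probability at least $\frac12$,

$$\frac1\nu\sum_tf_w^t(S)\ge y_w(S)-\frac\eta2\kappa(S)\qquad\forall w,\ S.$$

In that event, $(y_w-\frac\eta2\kappa)^+$ lies in the average of the polymatroids $P(f_w^t)$. By the method of Step 2, we can then find $y_w^t\in P(f_w^t)$ with $\frac1\nu\sum_ty_w^t\ge y_w-\eta\kappa$. The slack $\eta\kappa/2$ absorbs the numerical errors, because each positive $\kappa_j$ is at least inverse exponential in the input size. If the search fails, we sample again.

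Give each sample a time fraction $(1-\epsilon)/\nu$, and give each element a slot of its own with time fraction $\eta$. These fractions sum to 1. The schedule delivers at least

$$(1-\epsilon)(y-\eta\kappa)+\eta\kappa=(1-\epsilon)y+\epsilon\eta\kappa.$$

The last term allows the single-element slots to be computed with finite precision. Finally, lower the rates so that their means equal $r$ exactly. ∎
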